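\documentclass[final]{siamltex}
\usepackage{amssymb,amsfonts,amsmath}

\def\R{\mathbb{R}}
\def\ep{\varepsilon}
\def\cM{\mathcal{M}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}

\title{The sharp small voltage condition for a thermistor problem with vanishing conductivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A steady state thermistor problem with mixed Dirichlet--Robin conditions for the temperature is considered in dimensions $d\geq3$. The conductivity is nonincreasing, has $C^1$ norm at most one, and vanishes above a finite critical temperature. Let $\ep$ be its value at the largest prescribed temperature. It is proved that in a Lipschitz domain at most one steady state is bounded away from the critical temperature, and its sensitivity and adjoint systems are uniquely solvable, if the $W^{1,\infty}$ norm of the boundary potential is at most $c\sqrt{\ep\ln(e/\ep)}$. An example in a cube shows that this order is optimal, logarithm included: with a larger constant $C_N$ in place of $c$ there can be $2^N$ such states. In the cube, a smallness condition independent of the thermal data suffices for every $C^{1,1}$ conductivity, but not for a certain conductivity that is $C^{1,\alpha}$ for all $\alpha<1$.
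\end{abstract}

\section{Introduction}\label{Intro}
A thermistor limits the current passing through it by heating up: above a certain temperature it practically stops conducting. Its steady states under a prescribed voltage are described by
\begin{equation}\label{state}
\begin{aligned}
\nabla\cdot(\sigma(u)\nabla\varphi)&=0&&\text{in }\Omega,\\
\Delta u+\sigma(u)|\nabla\varphi|^2&=0&&\text{in }\Omega,\\
\partial u/\partial n+\beta(u-u_1)&=0&&\text{on }\Gamma_R,\\
u&=u_0&&\text{on }\Gamma_D,\\
\varphi&=\varphi_0&&\text{on }\partial\Omega,
\end{aligned}
\end{equation}
with potential $\varphi$, temperature $u$ and conductivity $\sigma$. The coefficient $\beta$ serves as a control and ranges over $U_\cM:=\{\beta\in L^\infty(\Gamma_R):0\leq\beta\leq\cM\}$, where $\cM>0$. We assume the following.
\begin{enumerate}
\item $\Omega\subset\R^d$, $d\geq3$, is a bounded Lipschitz domain, $\Gamma_R=\partial\Omega\setminus\Gamma_D$, and $\Gamma_D$ has positive surface measure. By the {\it model geometry} we mean $\Omega=(0,1)^d$ with $\Gamma_R$ the open face $x_d=0$.
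\item $\sigma\in C^1([0,\infty))$ is nonincreasing, positive on $[0,u_*)$, and zero from the critical temperature $u_*<\infty$ on. Moreover $\sigma\leq1$ and $|\sigma'|\leq1$, which can be arranged by rescaling $\varphi$.
\item $\varphi_0\in C^1(\overline\Omega)$. We call $V:=\|\varphi_0\|_\infty+\|\nabla\varphi_0\|_\infty$ the {\it voltage}.
\item $u_0,u_1\in C^1(\overline\Omega)$ are nonnegative, $T:=\max\{\|u_0\|_\infty,\|u_1\|_\infty\}<u_*$, and $\beta\in U_\cM$.
\end{enumerate}

For uniformly positive $\sigma$, uniqueness for small data goes back to Howison, Rodrigues and Shillor \cite{How}. Pan and Zhang \cite{PZ} prove a result of the same kind for a more general thermoelectric model. Cimatti found multiple solutions for a thermistor coupled to an external circuit \cite{Cim1}, and for a one-dimensional problem with the Robin condition \cite{Cim2}. Minimization of
$$
J(\beta)=\int_\Omega u\,dx+\int_{\Gamma_R}\beta^2\,ds
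$$
was studied in two dimensions by Hrynkiv, Lenhart and Protopopescu \cite{HLP}. Hrynkiv and Koshkin \cite{HK} treated vanishing conductivities in higher dimensions. Building on Chen \cite{Che}, they obtain states bounded away from $u_*$, which we call {\it subcritical}. They differentiate the state with respect to $\beta$, and solve the adjoint system, when $V$ is sufficiently small.

The smallness condition in \cite[Theorem 5.1]{HK} involves $\sigma(\|u\|_\infty)$. It therefore deteriorates in the very regime that a vanishing conductivity is meant to describe, and one may ask whether this is only a feature of the proof. We show that it is not, and find the exact order of the admissible voltage. With
$$
\ep:=\sigma(T),\qquad L:=\ln(e/\ep),
$$
this order is $\sqrt{\ep L}$. If $V^2\leq c\,\ep L$ there is at most one subcritical state, and its sensitivity and adjoint systems are uniquely solvable (Theorems \ref{unique} and \ref{nondeg}). In the model geometry, for every $N$ and all small $\ep$, there are a conductivity and data with $V^2\leq C_N\,\ep L$ and at least $2^N$ subcritical states (Theorem \ref{main}). To our knowledge no lower bound matching a smallness condition was known for this problem.

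We also determine, in the model geometry, how much H\"older smoothness of $\sigma'$ removes the dependence on $\ep$ (Theorem \ref{dich}). If $\sigma'$ is Lipschitz, one voltage bound gives uniqueness for all thermal data. On the other hand, a single conductivity of class $C^{1,\alpha}$ for all $\alpha<1$ admits arbitrarily many states at arbitrarily small voltage, for suitable thermal data. It was pointed out in \cite{HK} that uniqueness for small data might be spoiled by solutions that approach $u_*$. We do not consider such solutions here. Our example shows that, without a restriction on the thermal data, uniqueness already fails among the subcritical ones.

Let us explain the example. The ambient medium heats $\Gamma_R$ to just about the temperature where $\sigma$ drops to $\ep$. A change of temperature of order $\ep$ then turns a thin layer along $\Gamma_R$ from an insulator into a contact. We choose $\varphi_0$ so that the current through a contact opposes the background field, and so {\it lowers} the Joule heating nearby. A cool contact therefore stays cool and a hot insulator stays hot, independently at $N$ places. Replacing a thin layer by an effective boundary condition is a classical idea \cite{BCF}. To obtain the correct logarithm we let the layer conduct through a finite generation of a Cantor set. The matching uniqueness proof uses the energy method with weights built from the Diesselhorst variable $\int_0^uds/\sigma(s)$. The control in the example is admissible, but we do not claim that it is optimal.

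Below $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, $\|\cdot\|$ is the norm of $H^1(\Omega)$, and integrals are over $\Omega$, or its intersection with the indicated set, unless the context says otherwise.

\section{Multiple states at small voltage}\label{example}

Let $V_D:=\{\zeta\in H^1(\Omega):\zeta=0\text{ on }\Gamma_D\}$. A pair $(u,\varphi)$ is a {\it subcritical solution} of \eqref{state} if $u-u_0\in V_D$, $\varphi-\varphi_0\in H^1_0(\Omega)$, $u\geq0$, $\|u\|_\infty<u_*$, and
\begin{align}
\int\sigma(u)\nabla\varphi\cdot\nabla\zeta&=0&&\forall\,\zeta\in H_0^1(\Omega),\label{cur}\\
\int\nabla u\cdot\nabla\zeta+\int_{\Gamma_R}\beta(u-u_1)\zeta&=\int\sigma(u)|\nabla\varphi|^2\zeta&&\forall\,\zeta\in V_D\cap L^\infty.\label{heat}
\end{align}
By the maximum principle $\|\varphi\|_\infty\leq\|\varphi_0\|_\infty$. Testing \eqref{cur} with $(\varphi-\varphi_0)\zeta$ turns \eqref{heat} into the weak form used in \cite{HK}. Our main result is the following, and its proof takes up the rest of this section.

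\begin{theorem}\label{main}
Consider the model geometry, and fix $u_*$, $\cM$ and an integer $N\geq1$. There is $C_N=C(d,N,\cM,u_*)$ such that for every sufficiently small $\ep>0$ one can find $\sigma\in C^\infty$ and $\varphi_0,u_0,u_1,\beta$ satisfying conditions 2--4, with
$$
\sigma(T)=\ep,\qquad V^2\leq C_N\,\ep\ln(e/\ep),
$$
for which \eqref{state} has at least $2^N$ subcritical solutions.
\end{theorem}

The system is invariant under
\begin{equation}\label{scale}
u\mapsto t_0+Au,\qquad\varphi\mapsto B\varphi,\qquad\sigma\mapsto AB^{-2}\sigma\big((\,\cdot-t_0)/A\big),
\end{equation}
with the same $\beta$. Taking $t_0=0$, $B=1$ and $A\leq1$, we see that it is enough to prove the theorem for $u_*\geq4+4/\cM$.

We need two facts from linear theory. Let $L^{p,\nu}$ be the Morrey space of all $g$ such that $\rho^{-\nu}\int_{B_\rho}|g|^p$ is bounded over all balls $B_\rho$. Let $\cG_\beta g$ denote the solution of $-\Delta\theta=g$ with $\theta=0$ on $\Gamma_D$ and $\partial\theta/\partial n+\beta\theta=0$ on $\Gamma_R$.

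\begin{lemma}\label{linear}
In the model geometry the following hold.

{\rm(i)} Given $0<a_1\leq a_2$ there is $\nu\in(d-2,d)$ such that, for measurable $a$ with $a_1\leq a\leq a_2$, the solution $Z\in H_0^1$ of $\nabla\cdot(a\nabla Z)=\nabla\cdot H$ satisfies $\|\nabla Z\|_{L^{2,\nu}}\leq C(d,a_1,a_2)\|H\|_{L^{2,\nu}}$.

{\rm(ii)} For $\nu\in(d-2,d)$ the operator $\cG_\beta$ is bounded from $L^{1,\nu}$ to $V_D\cap C^\alpha(\overline\Omega)$ for some $\alpha>0$, and
\begin{equation}\label{green}
|\cG_\beta g(x_0)|\leq C(d)\int|x-x_0|^{2-d}|g(x)|\,dx.
\end{equation}
\end{lemma}
\begin{proof}
Part (i) is \cite[Theorem 2.19]{Tro}, after a bi-Lipschitz change of variables taking the cube to a ball. For (ii), the Neumann potential of $|g|$ in the half-space $x_d>0$ is H\"older continuous and has finite energy. It is a nonnegative supersolution, which gives \eqref{green}. The difference between $\cG_\beta g$ and the Neumann potential of $g$ is harmonic, with bounded normal derivative on $\Gamma_R$. After subtracting a single layer potential and reflecting across $\Gamma_R$, it solves the Dirichlet problem in a box with H\"older data.
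\end{proof}

\subsection{Switches}
We write $x=(x',y)$ and $x'=(x_1,x'')$, so that $\Gamma_R$ lies in $y=0$. For the rest of section \ref{example}, $C$ depends only on $d$, $N$ and $\cM$. For a function $j$ on $\R^{d-1}$ let
$$
\cP[j](x):=c_d\int_{\R^{d-1}}|x-(\xi,0)|^{2-d}j(\xi)\,d\xi,\qquad y\geq0,
$$
where $c_d>0$ is such that $-\partial_y\cP[j]=j$ for $y=0$. Take
$$
j(\xi)=j_0(\xi'')\big(j_1(\xi_1+1)-j_1(\xi_1-1)\big).
$$
Here $j_0,j_1\in C_c^\infty$ are nonnegative with integral one, and $j_1$ is even and supported in $(-\tau,\tau)$. Put
$$
\chi:=\cP[j],\qquad\Theta:=\cP[\xi_1j]-x_1\chi=c_d\int_{\R^{d-1}}\frac{(\xi_1-x_1)j(\xi)}{|x-(\xi,0)|^{d-2}}\,d\xi .
$$
These functions are smooth for $y\geq0$, $-\Delta\Theta=2\partial_1\chi$, and $\partial_y\Theta=0$ for $y=0$. Since $j$ has mean zero, $\chi=O(|x|^{1-d})$, $\nabla\chi=O(|x|^{-d})$ and $\Theta=O(|x|^{2-d})$ at infinity.

Let $x\in\operatorname{supp}j\times\{0\}$. The half of $j$ that lies opposite to $x$ contributes at most $-c<0$ to $\Theta(x)$, with $c$ independent of small $\tau$. Integrating first in $\xi''$, we see that the other half contributes $O(\tau\ln(1/\tau))$. So we can fix $\tau$ and $c_0>0$ such that $\Theta\leq-4c_0$ in a neighborhood of $\operatorname{supp}j\times\{0\}$.

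Fix disjoint balls $B_1,\dots,B_N$ with centers $x^i\in\Gamma_R$, at a positive distance from $\Gamma_D$. Fix also $\zeta_i\in C_c^\infty(B_i)$ equal to $1$ near $x^i$. For small $\delta>0$ and $I\subset\{1,\dots,N\}$ set
\begin{gather*}
\chi_i(x):=\delta\,\chi\big((x-x^i)/\delta\big),\qquad S_i:=x^i+\delta(\operatorname{supp}j\times\{0\}),\qquad s:=c_0\delta^5,\\
\Phi:=x_1+\delta^3\sum_{i=1}^N\zeta_i\chi_i,\qquad\Phi_I:=x_1+\delta^3\sum_{i\in I}\chi_i,\qquad\theta_I:=\cG_\beta(|\nabla\Phi_I|^2-1).
\end{gather*}
A multiple of $\Phi$ will be the boundary potential. The harmonic function $\Phi_I$ describes the state in which current crosses $\Gamma_R$ only through the sets $S_i$, $i\in I$. We have
\begin{equation}\label{split}
\Phi=\Phi_I+g+p,\qquad g:=\delta^3\sum_{i\in I}(\zeta_i-1)\chi_i,\qquad p:=\delta^3\sum_{i\notin I}\zeta_i\chi_i,
\end{equation}
with $|\nabla\Phi_I|\leq C$ and $|g|+|\nabla g|\leq C\delta^{3+d}\leq C\delta^6$.

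\begin{lemma}\label{switch}
For small $\delta$ there are neighborhoods $O_i$ of $S_i$ in $\overline\Omega$ such that for all $I$ and all $\beta\in U_\cM$ we have $|\theta_I|\leq1$ and
$$
\theta_I\leq-3s\ \text{ on }O_i\ \text{ for }i\in I,\qquad|\theta_I|\leq s/2\ \text{ on }B_i\cap\overline\Omega\ \text{ for }i\notin I.
$$
\end{lemma}
\begin{proof}
Let $\Theta_i:=\delta^2\Theta((x-x^i)/\delta)$, which is $O(\delta^d)$ outside $B_i$. The function $\cG_\beta(2\partial_1\chi_i)-\Theta_i$ is harmonic, is $O(\delta^d)$ on $\Gamma_D$, and has Robin data $-\beta\Theta_i$. By comparison its absolute value is at most $C\delta^d+\cM\,\cP[|\Theta_i|1_{\Gamma_R}]$. This is $o(\delta^2)$ uniformly, because $\delta^{-2}\Theta_i\to0$ in $L^q(\Gamma_R)$ for all $q<\infty$. Since $|\nabla\Phi_I|^2-1=2\delta^3\sum_{i\in I}\partial_1\chi_i+O(\delta^6)$, we get $\theta_I=\delta^3\sum_{i\in I}\Theta_i+o(\delta^5)$. The claims follow from the properties of $\Theta$.
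\end{proof}

\subsection{Construction of the data}
The number $\delta$ will be fixed depending only on $d,N,\cM$. Put $\eta:=\delta^{12(d-1)}$, choose an integer $k_0\geq1$ with $(2/3)^{k_0}\leq\eta^2$, and let $K:=3^{k_0}$ and $\lambda:=4K/s$. None of these numbers depends on $\ep$. For small $\ep$ let $m_0$ be the largest integer with $(3/2)^{m_0}\leq L$, and put
$$
h:=\eta/L,\qquad m:=m_0+k_0,\qquad r:=3^m\ep,\qquad r_k:=3^{-k}r .
$$
Thus $r_m=\ep$ and $r_{m_0}=K\ep$. Since $2.7<\ln3/\ln(3/2)<3$, for small $\ep$
\begin{equation}\label{sizes}
\ep L^{2.7}\leq r\leq\ep L^3,\qquad(2/3)^m\leq2\eta h.
\end{equation}
From now on $o(1)$ refers to $\ep\to0$ with $\delta$ fixed, and $C_*$ may depend on $\delta$ but not on $\ep$.

Perform $m$ steps of the middle third construction on $[0,r]$. Step $k$ removes $2^{k-1}$ gaps and leaves $2^k$ intervals, all of length $r_k$. Let $b(X):=X^2(1-X)^2/10$ on $[0,1]$ and $b:=0$ elsewhere. Then $b\in C^{1,1}$, $b\leq1/160$, $|b'|\leq1/10$ and $|b''|\leq1/5$. On a gap $(X_0,X_0+r_k)$ put $\gamma(X):=r_kb((X-X_0)/r_k)$. Put $\gamma:=0$ on the rest of $[0,r]$, and extend $\gamma$ with period $r$. We identify $(x_1,y)$ with $z=x_1+\mathrm iy$.

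\begin{lemma}\label{conf}
There is a conformal map $f$ of $\{y>0\}$ onto $\{X+\mathrm iY:Y>-\gamma(X)\}$, of class $C^1$ up to the boundary, with $f(z+r)=f(z)+r$. It satisfies
$$
y-r\leq W:=\operatorname{Im}f\leq y,\qquad|f(z)-z|\leq2r,\qquad|f'|\leq4.
$$
Moreover $\operatorname{Re}f'\geq0$ for $y=0$, and $|f'|\geq1/2$ for $y\geq6r$.
\end{lemma}
\begin{proof}
The map $\exp(2\pi\mathrm iz/r)$ takes both domains to punctured Jordan domains. Lifting the Riemann map that fixes the puncture gives $f$ with $f-z$ periodic and bounded, and we normalize $f(0)=0$. It is $C^1$ up to the boundary by Kellogg's theorem. On the real axis $\operatorname{Re}f$ increases, so $|\operatorname{Re}f-x_1|\leq r$ there, and $-r\leq W\leq0$. The maximum principle and Cauchy's estimate now give all claims except $|f'|\leq4$.

For this it suffices to show that $w:=\operatorname{Im}f^{-1}$ has $|\nabla w|\geq1/4$ on the boundary. We know that $w\geq Y$, which settles the points where $\gamma=0$. At a point over a gap of length $r_k$, take the disc of radius $r_k$ tangent from above. It lies above the graph of the single bump $-r_kb((X-X_0)/r_k)$, whose second derivative is at most $1/(5r_k)$. Hence it lies in the domain. Its center has height at least $r_k/2$, so $w\geq r_k/2$ there. Harnack's inequality in the disc gives $|\nabla w|\geq(r_k/2)/(2r_k)=1/4$ at the point of tangency.
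\end{proof}

Let $u_1:=3+4/\cM$. On $[0,u_1]$ let $\sigma=\sigma_\ep$ be a mollification of $\min\{h,\max\{\ep,2-u\}\}$, with a standard kernel supported in $(-\ep,\ep)$. It equals $h$ near $0$ and $\ep$ on $[2,u_1]$, and on $[0,u_1]$
\begin{equation}\label{sig}
\ep\leq\sigma\leq h,\quad|\sigma(u)-\min\{h,(2-u)_+\}|\leq2\ep,\quad-1\leq\sigma'\leq0,\quad|\sigma''|\leq C/\ep .
\end{equation}
Extend $\sigma$ smoothly so that condition 2 holds. The remaining data are
\begin{equation}\label{data}
u_0:=2-W(x_1,y)+\lambda\ep\Big(s-\frac{y^2}2\Big),\quad\beta:=\frac{\operatorname{Re}f'(x_1)}{u_1-u_0},\quad\varphi_0:=\Big(\frac{\lambda\ep}h\Big)^{1/2}\Phi .
\end{equation}
Then $1/2\leq u_0\leq3$, $\beta\in U_\cM$, $\sigma(T)=\ep$ and $V^2\leq C\lambda\eta^{-1}\ep L$. Moreover $-\Delta u_0=\lambda\ep$, and $u_0$ satisfies the Robin condition because $\partial_yW=\operatorname{Re}f'$.

We look for the temperature in the form $u=u_0+\lambda\ep\theta$, with $\theta$ in one of the sets
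$$
\cK_I:=\big\{\theta\in C(\overline\Omega):\ |\theta|\leq L^2\text{ in }\Omega,\ \ |\theta-\theta_I|\leq s/4\text{ for }y\leq\sqrt\ep\,\big\}.
$$
Given such $\theta$, let $a:=\sigma(u)/h$, let $\phi$ solve $\nabla\cdot(a\nabla\phi)=0$ with $\phi=\Phi$ on $\partial\Omega$, and put
$$
\cT\theta:=\cG_\beta(a|\nabla\phi|^2-1).
$$
By \eqref{sizes} and \eqref{sig}, for small $\ep$ we have $1/2\leq u\leq3$ and
\begin{equation}\label{abar}
|u-2+y|\leq2r,\qquad\ep/h\leq a\leq1,\qquad|a-\bar a|\leq3r/h,
\end{equation}
where $\bar a:=\min\{1,y/h\}$. The technical part of the argument is Theorem \ref{invariant} below, which says that $\cT$ maps each $\cK_I$ into itself. We first deduce the main result from it.

{\it Proof of Theorem \ref{main}.} The set $\cK_I$ is closed and convex, and it contains $\theta_I$. By Lemma \ref{linear}, for fixed $\ep$ the map $\cT$ is continuous on $\cK_I$ and has precompact image. Theorem \ref{invariant} and Schauder's theorem give a fixed point $\theta\in\cK_I$. The pair $u=u_0+\lambda\ep\theta$, $\varphi=(\lambda\ep/h)^{1/2}\phi$ satisfies the boundary conditions and \eqref{cur}, and
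$$
-\Delta u=\lambda\ep\,a|\nabla\phi|^2=\sigma(u)|\nabla\varphi|^2 .
$$
So it is a subcritical solution. By Lemma \ref{switch}, on $S_i$ we have $\theta<-2s$ if $i\in I$, and $\theta>-s$ if $i\notin I$. The $2^N$ solutions are therefore distinct. \endproof

\subsection{Boundary layer estimates}
Fix $I$ and $\theta\in\cK_I$. All estimates below are uniform in $\theta$. We first show that the layer insulates in $B_i$ for $i\notin I$, and conducts over $S_i$ for $i\in I$. Define the Lipschitz function
$$
\omega(x):=\Big(\frac{\ep-Y}{\ep+\gamma(X)}\Big)_+,\qquad X+\mathrm iY=f(x_1+\mathrm iy).
$$
Then $0\leq\omega\leq1$, $\omega=1$ on $\Gamma_R$, and $\omega=0$ where $W\geq\ep$, in particular for $y\geq2r$.

\begin{lemma}\label{layer}
For small $\ep$ the following hold.

{\rm(i)} If $i\notin I$, then $a|\nabla\omega|\leq C/h$ in $B_i$. For each $x''$, the integral of $1_{B_i}a|\nabla\omega|^2$ over $y$ and over one period in $x_1$ is at most $C\eta r$.

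{\rm(ii)} If $i\in I$, $w\in H_0^1(\Omega)$ and $6r\leq y\leq h$, then
$$
\int_{S_i}w(x',y)^2\,dx'\leq C\eta\int_\Omega a|\nabla w|^2 .
$$
\end{lemma}
\begin{proof}
(i) On $B_i\cap\{W<\ep\}$ we have $\theta+s\geq s/4\geq y^2/2$. Hence $2-u\leq W<\ep$, and $a\leq3\ep/h$. In the variables $X,Y$ we have $|\nabla\omega|\leq2/(\ep+\gamma)$, and the first claim follows from $|f'|\leq4$. By conformal invariance, the Dirichlet integral of $\omega$ over a period is at most
$$
4\int_0^r\frac{dX}{\ep+\gamma}\leq4\cdot2^m+C\sum_{k=1}^m2^k\Big(\frac{r_k}\ep\Big)^{1/2}\leq C\,2^m .
$$
Here we used that $b$ vanishes quadratically at $0$ and $1$, and that $\sqrt3<2$. Finally, $2^m\ep/h=(2/3)^mr/h\leq2\eta r$.

(ii) On $O_i\cap\{y\leq\sqrt\ep\}$ we have $\theta+s\leq-s$, so $2-u\geq W+4K\ep$. By \eqref{sig}, in this set
\begin{equation}\label{on}
\sigma(u)\geq K\ep+W_+\qquad\text{where }-K\ep\leq W\leq7r .
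\end{equation}
Fix $x''$ and a period interval that meets the corresponding section of $S_i$. To simplify notation, translate this interval to $[0,r]$. Regard $w$ as a function of $(X,Y)$, which for almost every $x''$ is in $H^1$ and vanishes for $Y=-\gamma(X)$. All sets used below have preimages within $Cr$ of $S_i$, so \eqref{on} applies to them.

For an interval $J$ left after step $k$, where $0\leq k\leq m_0$, let $w_J$ be the mean of $w$ over the square $J\times(r_k,2r_k)$. Put $R_J:=J\times(r_k/3,2r_k)$ if $k<m_0$, and $R_J:=\{X\in J,\ -\gamma<Y<2r_k\}$ if $k=m_0$. These sets have bounded overlap, and $\sigma\geq r_k/3$ on $R_J$. Let $E_J:=\int_{R_J}\sigma|\nabla w|^2\,dX\,dY$.

If $k<m_0$ and $J'$ is a child of $J$, then $R_J$ contains the squares of both, and the Poincar\'e inequality gives $|w_J-w_{J'}|^2\leq CE_J/r_k$. If $k=m_0$, the boundary condition gives $|w_J|^2\leq CE_J/r_k$. Sum along a chain of intervals from $[0,r]$ down to step $m_0$, and average over all $2^{m_0}$ chains. This yields
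$$
|w_{[0,r]}|^2\leq C\Big(\sum_{k\leq m_0}2^{-k}\sum_{|J|=r_k}\Big(\frac{E_J}{r_k}\Big)^{1/2}\Big)^2\leq C\sum_{k\leq m_0}\frac{2^{-k}}{r_k}\sum_JE_J\leq\frac{CL}r\sum_JE_J .
$$
On $R:=(-2r,3r)\times(r,7r)$ we have $\sigma\geq r$. Applying the Poincar\'e inequality once more,
$$
\frac1r\int_Rw^2\,dX\,dY\leq CL\Big(\sum_JE_J+\int_R\sigma|\nabla w|^2\,dX\,dY\Big).
$$
The map $f$ takes $(0,r)\times(6r,7r)$ into $R$ with $|f'|\geq1/2$, and the right side is conformally invariant. Summing over the periods and integrating in $x''$, we obtain
$$
\frac1r\int_{6r}^{7r}\!\!\int_{S_i}w^2\,dx'\,dy\leq CL\int_\Omega\sigma|\nabla w|^2 .
$$
For $6r\leq y\leq h$ we have $\sigma\geq y/2$ by \eqref{abar}, so $\int_{6r}^hdy/\sigma\leq2L$. Integration along vertical lines then gives the same bound for $\int_{S_i}w(x',y)^2dx'$. It remains to note that $L\sigma=\eta a$.
\end{proof}

Next we compare $\phi$ with $\Phi_I$ in a norm that controls the temperature near $\Gamma_R$. For $x_0=(x_0',y_0)\in\overline\Omega$ let
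$$
x^*:=(x_0',-\sqrt\ep),\qquad G(x):=|x-x^*|^{2-d}.
$$
The function $G$ is smooth and harmonic in $\overline\Omega$, and $\partial_yG<0$. Uniformly in $x_0$, $y$ and $\rho\leq1/2$,
\begin{equation}\label{Gfacts}
\int_{(0,1)^{d-1}}G(x',y)^{d/(d-1)}dx'\leq C,\qquad\int_{\{y<\rho\}}|\nabla G|\leq C\rho\ln(1/\rho).
\end{equation}

\begin{lemma}\label{weighted}
For small $\ep$ and all $x_0$ we have $\int Ga|\nabla(\phi-\Phi_I)|^2\leq C\delta^{12}$.
\end{lemma}
\begin{proof}
Let $w:=\phi-\Phi_I-g-\omega p$ and $D:=\int Ga|\nabla w|^2$. By \eqref{split} $w\in H_0^1(\Omega)$, and $|w|\leq C$ by the maximum principle. Since $r=o(\sqrt\ep)$, the values of $G$ on a set of diameter $3r$ are comparable. Hence Lemma \ref{layer}(i) and \eqref{Gfacts} give
\begin{equation}\label{corr}
\int Ga|\nabla(g+\omega p)|^2\leq C(\delta^{12}+\eta)+o(1)\leq C\delta^{12}.
\end{equation}
So it suffices to estimate $D$. Testing the equation for $\phi$ with $wG$, we get
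\begin{equation}\label{test}
D=-\int aw\nabla w\cdot\nabla G-\int\bar a\nabla\Phi_I\cdot\nabla(wG)-\int H\cdot\nabla(wG),
\end{equation}
where $H:=(a-\bar a)\nabla\Phi_I+a\nabla g+a\nabla(\omega p)$. Note that $(a-\bar a)^2/a\leq C_*\ep L^7$ by \eqref{sizes} and \eqref{abar}.

In the first term of \eqref{test}, the part containing $\bar a$ has a favorable sign:
$$
-\int\bar aw\nabla w\cdot\nabla G=\frac1{2h}\int_{\{y<h\}}w^2\,\partial_yG\leq0 .
$$
The part containing $a-\bar a$ is $o(1)D^{1/2}$ by the Cauchy--Schwarz inequality, because $\int|\nabla G|^2/G\leq CL$.

Since $\Phi_I$ is harmonic, the second term equals $h^{-1}\int_{\{y<h\}}wG\,\partial_y\Phi_I$. If $x'$ is outside $\bigcup_{i\in I}S_i$, then $\partial_y\Phi_I(x',0)=0$, so $|\partial_y\Phi_I|\leq C_*h$ for $y<h$. This part of the integral is $o(1)$. Over $S_i$, $i\in I$, we use H\"older's inequality, \eqref{Gfacts}, the bound $|w|^d\leq Cw^2$ and Lemma \ref{layer}(ii):
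$$
\frac1h\int_{S_i\times(0,h)}|w|G\leq C\Big(\frac1h\int_{S_i\times(0,h)}w^2\Big)^{1/d}\leq C(\eta D+r/h)^{1/d}.
$$

For the third term, \eqref{corr} gives $\int G|H|^2/a\leq C\delta^{12}$, so $|\int GH\cdot\nabla w|\leq C\delta^6D^{1/2}$. It remains to bound $\int|H||w||\nabla G|$. The first summand of $H$ contributes $O(r/h)$. The last one is at most $C/h$ and vanishes for $y\geq2r$, so it contributes $o(1)$ by \eqref{Gfacts}. The summand $a\nabla g$ contributes $o(1)$ on $\{y<h\}$, for the same reason. On $\{y>h\}$ we have $a\geq1/2$, and the rays from $x^*$ leave this set through $\Gamma_D$, where $w=0$. Integrating along them,
$$
\int_{\{y>h\}}|w|\,|x-x^*|^{1-d}\leq\int_{\{y>h\}}|\nabla w|\,G\leq CD^{1/2}.
$$
So this last contribution is at most $C\delta^6D^{1/2}$.

Altogether $D\leq C\delta^6D^{1/2}+C(\eta D)^{1/d}+o(1)$. Young's inequality gives $D\leq C(\delta^{12}+\eta^{1/(d-1)})+o(1)$, and $\eta^{1/(d-1)}=\delta^{12}$.
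\end{proof}

\begin{theorem}\label{invariant}
If $\delta=\delta(d,N,\cM)$ is small enough, then $\cT(\cK_I)\subset\cK_I$ for all $I$ and all small $\ep$.
\end{theorem}
\begin{proof}
On every ball of radius $\ep$ we have $\sup a\leq C_*\inf a$. Indeed, if the ball lies in $\{y\leq\sqrt\ep\}$, then $|\theta|\leq2$ on it, so $u$ varies by at most $C_*\ep$, while $\sigma\geq\ep$ and $|\sigma'|\leq1$. For the other balls the claim follows from \eqref{abar}. The De Giorgi--Nash estimates \cite[Theorems 8.22 and 8.27]{GT} then give $\operatorname{osc}_{B_\rho}\phi\leq C_*(\rho/\ep)^\alpha$ for $\rho\leq\ep$, with $\alpha>0$ independent of $\ep$. Also $|\phi|\leq C$, and Caccioppoli's inequality reads
$$
\int_{B_\rho}a|\nabla\phi|^2\leq C\rho^{d-2}\big((\operatorname{osc}_{B_{2\rho}}\phi)^2+\rho^2\big)\sup_{B_{2\rho}}a .
$$
Summing over dyadic radii we find, for all $x_0\in\overline\Omega$ and $\rho\leq\sqrt d$,
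\begin{equation}\label{crude}
\int_{B_\rho(x_0)}|x-x_0|^{2-d}a|\nabla\phi|^2\leq C_*L\sup_{B_{2\rho}(x_0)}a .
\end{equation}
By \eqref{green} this implies $|\cT\theta|\leq C_*L\leq L^2$.

Now let $y_0\leq\sqrt\ep$. By \eqref{green},
$$
|\cT\theta-\theta_I|(x_0)\leq C\int|x-x_0|^{2-d}\big|a|\nabla\phi|^2-|\nabla\Phi_I|^2\big| .
$$
The ball $B_{\sqrt\ep}(x_0)$ contributes $o(1)$ by \eqref{crude}, since $a\leq4\sqrt\ep/h$ on the doubled ball. Outside this ball $|x-x_0|^{2-d}\leq CG$. We also have
$$
\big|a|\nabla\phi|^2-|\nabla\Phi_I|^2\big|\leq a|\nabla(\phi-\Phi_I)|^2+Ca|\nabla(\phi-\Phi_I)|+C(1-a),
$$
and $\int G(1-a)=o(1)$. Lemma \ref{weighted} now gives $|\cT\theta-\theta_I|(x_0)\leq C\delta^6+o(1)$, where $C$ does not depend on $\delta$. This is less than $s/4=c_0\delta^5/4$ if first $\delta$ and then $\ep$ is taken small.
\end{proof}

\section{A priori estimates}\label{apriori}
We now show that the voltage in Theorem \ref{main} cannot be of smaller order. In this section conditions 1--4 hold, $V\leq1$, and $(u,\varphi)$ is any subcritical solution. From here on $C$ and $c$ depend only on $\Omega,\Gamma_D,\cM$ and $u_*$. We write $\sigma$ for $\sigma(u)$, and put
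$$
z:=\varphi-\varphi_0,\qquad F(t):=\int_0^t\frac{d\tau}{\sigma(\tau)},\qquad v:=\frac1{\sigma(0)}+F(u).
$$
Then $|z|\leq2V$ and $\nabla u=\sigma\nabla v$. Condition 2 gives $\ln(\sigma(0)/\sigma(t))\leq F(t)\leq t/\sigma(t)$. Therefore $F$ maps $[0,u_*)$ onto $[0,\infty)$, and
\begin{equation}\label{vfacts}
v\geq\ln(e/\sigma)\geq1,\qquad\sigma v\leq1+u_* .
\end{equation}
By \eqref{heat}, $u$ is superharmonic:
\begin{equation}\label{super}
\int\nabla u\cdot\nabla\zeta\geq0\qquad\text{for bounded nonnegative }\zeta\in H_0^1(\Omega).
\end{equation}
The first lemma is Chen's estimate \cite{Che}, see also \cite[Theorem 2.9]{HK}. We include a short proof to make the dependence of the constant clear.

\begin{lemma}\label{chen}
We have $F(u)\leq F(T)+C$. Consequently $\sigma v\geq c\,\ep L$, where $\ep=\sigma(T)$.
\end{lemma}
\begin{proof}
The function $\hat a:=\sigma\circ F^{-1}$ is nonincreasing, and $|(\ln\hat a)'|\leq1$. Let $\psi:=F(u)+z^2$, let $k\geq F(T)$, and put $\xi(t):=\int_k^{\max\{t,k\}}d\tau/\hat a(\tau)$. Then $\xi(\psi)\in V_D$, and $(u-u_1)\xi(\psi)\geq0$ on $\Gamma_R$. Test \eqref{heat} with $\xi(\psi)$, test \eqref{cur} with $2z\xi(\psi)$, and add. Since $|\nabla\varphi|^2-2\nabla\varphi\cdot\nabla z\leq|\nabla\varphi_0|^2$, we get
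$$
\int\sigma\xi'(\psi)\,(\nabla\psi+2z\nabla\varphi_0)\cdot\nabla\psi\leq\int\sigma\xi(\psi)|\nabla\varphi_0|^2 .
$$
On $\{\psi>k\}$ we have $1\leq\sigma\xi'(\psi)\leq e^4$ and $\sigma\xi(\psi)\leq e^4(\psi-k)$. With the Poincar\'e inequality this gives $\|(\psi-k)_+\|^2\leq C\,\mathrm{mes}\{\psi>k\}$. The Sobolev inequality and Stampacchia's iteration yield $\psi\leq F(T)+C$. Hence $\sigma\geq e^{-C}\ep$. The last claim follows from \eqref{vfacts}, because $t\ln(e/t)$ increases on $(0,1]$.
\end{proof}

The logarithmic gain comes from the factor $v$ in the next two lemmas.

\begin{lemma}\label{lemA}
For all $f\in V_D$ we have $\int\sigma v\,f^2|\nabla\varphi|^2\leq CV^2\|f\|^2$.
\end{lemma}
\begin{proof}
By truncation we may assume that $f$ is bounded. Testing \eqref{cur} with $zf^2$ gives $\int\sigma f^2|\nabla\varphi|^2\leq CV^2\|f\|^2$. Testing \eqref{heat} with $uf^2$, and using the trace inequality, then gives $\int f^2|\nabla u|^2\leq C\|f\|^2$. By \eqref{super} with $\zeta=z^2f^2$,
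$$
-\int zf^2\nabla\varphi\cdot\nabla u\leq\int z^2f\nabla f\cdot\nabla u-\int zf^2\nabla\varphi_0\cdot\nabla u\leq CV^2\|f\|^2 .
$$
Finally, testing \eqref{cur} with $zvf^2$, we obtain
$$
\int\sigma vf^2|\nabla\varphi|^2=\int\sigma vf\,\nabla\varphi\cdot(f\nabla\varphi_0-2z\nabla f)-\int zf^2\nabla\varphi\cdot\nabla u .
$$
Since $\sigma v\leq C$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

The proof of the following lemma adapts two classical devices: division by a positive supersolution, as in the proof of Hardy's inequality, and Carleman's method for the growth of energy.

\begin{lemma}\label{lemB}
If $H\in L^2(\Omega;\R^d)$ and $Z\in H_0^1(\Omega)$ solves $\nabla\cdot(\sigma\nabla Z)=\nabla\cdot H$, then
$$
\int\sigma^2Z^2|\nabla\varphi|^2\leq CV^2S,\qquad\text{where }S:=\int\frac{|H|^2}{\sigma v}.
$$
\end{lemma}
\begin{proof}
By approximation and Fatou's lemma we may assume that $H$, and hence $Z$, is bounded. For $Y:=Z/v$ we have
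\begin{equation}\label{ground}
\sigma\nabla Z\cdot\nabla Y=\sigma v|\nabla Y|^2+Y\nabla u\cdot\nabla Y .
\end{equation}
Testing the equation with $Y$, and using \eqref{super} with $\zeta=Y^2$, we get $\int\sigma v|\nabla Y|^2\leq S$.

For $k\geq1$ let $E_k:=\int_{\{v<k\}}\sigma|\nabla Z|^2$ and $\xi:=\min\{1,k/v\}$. Apply \eqref{super} with $\zeta=Z^2\xi/v$. Since
$$
\nabla u\cdot\nabla(Z^2/v)=\sigma\big(2Y\nabla Z\cdot\nabla v-Y^2|\nabla v|^2\big)\leq\sigma|\nabla Z|^2,
$$
this gives $k\int_{\{v\geq k\}}Y\nabla u\cdot\nabla Y\geq-E_k/2$. Now test the equation with $Z\xi$ and use \eqref{ground}:
$$
\frac{E_k}2\leq\int_{\{v<k\}}H\cdot\nabla Z+k\int_{\{v\geq k\}}H\cdot\nabla Y\leq(kSE_k)^{1/2}+kS .
$$
Thus $E_k\leq CkS$. Since $Y\nabla v=\nabla Z-v\nabla Y$, also $\int_{\{v<k\}}\sigma Y^2|\nabla v|^2\leq CkS$.

Let $w:=Z\min\{1,(2-v/k)_+\}$, so that $|\nabla w|\leq(|\nabla Z|+2|Y\nabla v|)1_{\{v<2k\}}$. Testing \eqref{cur} with $\varphi w^2$ gives
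\begin{equation}\label{level}
\int_{\{v<k\}}\sigma Z^2|\nabla\varphi|^2\leq\int\sigma w^2|\nabla\varphi|^2\leq4V^2\int\sigma|\nabla w|^2\leq CV^2kS .
\end{equation}

It remains to sum over the levels. Regard $v$ as an increasing function of the temperature, and for $j\geq1$ let $\sigma_j$ be the largest conductivity at temperatures where $v\geq2^{j-1}$. By \eqref{level} with $k=2^j$,
$$
\int\sigma^2Z^2|\nabla\varphi|^2\leq CV^2S\sum_{j\geq1}2^j\sigma_j .
$$
The terms with $2^{j-2}<1/\sigma(0)$ add up to at most $8$. For the others, $du=\sigma\,dv$ and monotonicity show that $2^{j-2}\sigma_j$ is at most the length of the temperature interval on which $2^{j-2}\leq v<2^{j-1}$. So the sum is at most $8+4u_*$.
\end{proof}

\section{Uniqueness of the state}\label{uniq}
We can now prove the counterpart of Theorem \ref{main}.

\begin{theorem}\label{unique}
Suppose conditions 1--4 hold, and let $\ep=\sigma(T)$. There is $c=c(\Omega,\Gamma_D,\cM,u_*)\in(0,1]$ such that if
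\begin{equation}\label{small}
V^2\leq c\,\ep\ln(e/\ep),
\end{equation}
then subcritical solutions $(u,\varphi)$, $(\tilde u,\tilde\varphi)$ with controls $\beta,\tilde\beta\in U_\cM$ satisfy $\|u-\tilde u\|\leq C\|\beta-\tilde\beta\|_{L^2(\Gamma_R)}$. In particular, each control has at most one subcritical solution.
\end{theorem}
\begin{proof}
Let $U:=u-\tilde u$, $Z:=\varphi-\tilde\varphi$ and $\tilde\sigma:=\sigma(\tilde u)$. We have
$$
\sigma|\nabla\varphi|^2-\tilde\sigma|\nabla\tilde\varphi|^2=(\sigma-\tilde\sigma)\nabla\varphi\cdot\nabla\tilde\varphi+(\sigma\nabla\varphi+\tilde\sigma\nabla\tilde\varphi)\cdot\nabla Z .
$$
Subtract the two equations \eqref{heat} with $\zeta=U$, and use both equations \eqref{cur} with $\zeta=UZ$. This gives
$$
\int|\nabla U|^2\leq\int U^2|\nabla\varphi||\nabla\tilde\varphi|-\int Z(\sigma\nabla\varphi+\tilde\sigma\nabla\tilde\varphi)\cdot\nabla U+C\|\beta-\tilde\beta\|_{L^2(\Gamma_R)}\|U\| .
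$$
By Lemmas \ref{chen} and \ref{lemA}, both $\int U^2|\nabla\varphi|^2$ and $\int U^2|\nabla\tilde\varphi|^2$ are at most $CV^2(\ep L)^{-1}\|U\|^2$. Next, $\nabla\cdot(\sigma\nabla Z)=\nabla\cdot H$ with $H=(\tilde\sigma-\sigma)\nabla\tilde\varphi$. For this $H$ we have $S\leq CV^2(\ep L)^{-2}\|U\|^2$, so Lemma \ref{lemB} gives
$$
\|Z\sigma\nabla\varphi\|_2\leq CV^2(\ep L)^{-1}\|U\| .
$$
By symmetry the same bound holds for $Z\tilde\sigma\nabla\tilde\varphi$. With the Poincar\'e inequality we arrive at
$$
\|U\|^2\leq CV^2(\ep L)^{-1}\|U\|^2+C\|\beta-\tilde\beta\|_{L^2(\Gamma_R)}\|U\| ,
$$
and \eqref{small} allows us to absorb the first term on the right. If $U=0$, then $H=0$ and $Z=0$.
\end{proof}

\section{Solvability of the sensitivity and adjoint systems}\label{adjoint}
The linearization of \eqref{state} at a subcritical solution is given by the bilinear form
\begin{multline}\label{form}
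\int\nabla U\cdot\nabla f+\int_{\Gamma_R}\beta Uf-\int\big(\sigma'(u)U|\nabla\varphi|^2+2\sigma\nabla\varphi\cdot\nabla Z\big)f\\
+\int\big(\sigma\nabla Z+\sigma'(u)U\nabla\varphi\big)\cdot\nabla\zeta,
\end{multline}
where $(U,Z)$ and $(f,\zeta)$ belong to $V_D\times H_0^1(\Omega)$. For $V\leq1$ it is bounded by Lemma \ref{lemA}. The sensitivity system of \cite{HK} equates \eqref{form} to $-\int_{\Gamma_R}\ell(u-u_1)f$, where $\ell$ is a variation of the control. The adjoint system for $J$ is the transposed problem with right side $-\int U$. We call the solution {\it nondegenerate} if \eqref{form} defines an isomorphism of $V_D\times H_0^1(\Omega)$ onto its dual. Both systems are then uniquely solvable.

\begin{theorem}\label{nondeg}
Suppose conditions 1--4 hold. There is $c=c(\Omega,\Gamma_D,\cM,u_*)\in(0,1]$ such that every subcritical solution is nondegenerate in each of the following cases:

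{\rm(i)} $V^2\leq c\,\ep\ln(e/\ep)$, where $\ep=\sigma(T)$;

{\rm(ii)} $\sigma'$ is Lipschitz on $[0,\infty)$ with constant $\mu$, and $V^2\leq c/(1+\mu)$.
\end{theorem}
\begin{proof}
Let $\Lambda:=\|\sigma'(u)/(\sigma v)\|_\infty$. The block $\int\sigma\nabla Z\cdot\nabla\zeta$ is invertible, so we can eliminate $Z$ by solving $\nabla\cdot(\sigma\nabla Z)=-\nabla\cdot(\sigma'U\nabla\varphi)$. It suffices to show that the remaining form on $V_D$ is coercive. Lemma \ref{lemA} gives
$$
\int|\sigma'|U^2|\nabla\varphi|^2\leq C\Lambda V^2\|U\|^2,\qquad\int\frac{|\sigma'U\nabla\varphi|^2}{\sigma v}\leq C\Lambda^2V^2\|U\|^2 .
$$
By \eqref{cur} and density, $\int U\sigma\nabla\varphi\cdot\nabla Z=-\int Z\sigma\nabla\varphi\cdot\nabla U$. By Lemma \ref{lemB} this is at most $C\Lambda V^2\|U\|^2$ in absolute value. So the form is coercive when $\Lambda V^2$ is small.

In case (i), $\Lambda\leq C/(\ep L)$ by Lemma \ref{chen}. In case (ii), for all $\tau\geq0$
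$$
0\leq\sigma(t+\tau)\leq\sigma(t)-|\sigma'(t)|\tau+\mu\tau^2/2,
$$
whence $|\sigma'|\leq\sqrt{2\mu\sigma}$. It follows that $(\sigma^{-1/2})'\leq\sqrt\mu\,F'$, and so $\sigma^{-1/2}\leq(1+\sqrt\mu)v$. Thus $\Lambda\leq\sqrt{2\mu}\,(1+\sqrt\mu)\leq3(1+\mu)$.
\end{proof}

A standard continuation argument links nondegeneracy to uniqueness.

\begin{lemma}\label{cont}
In the model geometry, suppose conditions 2--4 hold and $V\leq1$. Suppose that the homogeneous sensitivity system has only the zero solution at every subcritical solution with boundary potential $\tau\varphi_0$, $0\leq\tau\leq1$. Then \eqref{state} has exactly one subcritical solution.
\end{lemma}
\begin{proof}
Extend $\sigma$ to negative arguments as a positive $C^1$ function. For $u\in C(\overline\Omega)$ with $\max u<u_*$, let $\varphi[u]$ solve \eqref{cur} with boundary values $\varphi_0$. Let $u^0$ be the temperature at zero voltage, which is H\"older continuous by the reflection argument in Lemma \ref{linear}. By that lemma the map
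$$
(\tau,u)\mapsto u^0+\tau^2\cG_\beta\big(\sigma(u)|\nabla\varphi[u]|^2\big)
$$
is $C^1$ with values in $C(\overline\Omega)$, and its derivative in $u$ is compact. Its fixed points are exactly the subcritical temperatures for $\tau\varphi_0$. By Lemmas \ref{chen} and \ref{linear} they form a compact subset of $[0,1]\times\{\max u<u_*\}$. By hypothesis, $1$ is not an eigenvalue of the derivative at any of them. The implicit function theorem shows that their number is finite and locally constant in $\tau$. At $\tau=0$ it equals one.
\end{proof}

The contrapositive shows that Theorem \ref{nondeg}(i) is sharp as well.

\begin{corollary}
For the data of Theorem \ref{main} with small $\ep$, there are $\tau\in(0,1]$ and a subcritical solution with boundary potential $\tau\varphi_0$ at which the homogeneous sensitivity system has a nonzero solution.
\end{corollary}

Finally, we consider smallness conditions that do not involve the thermal data.

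\begin{theorem}\label{dich}
Consider the model geometry, and fix $u_*$ and $\cM$.

{\rm(i)} Let $\sigma$ satisfy condition 2, and let $\sigma'$ be Lipschitz with constant $\mu$. If $V^2\leq c/(1+\mu)$, with $c$ from Theorem \ref{nondeg}, then \eqref{state} has exactly one subcritical solution for all data satisfying conditions 3 and 4.

{\rm(ii)} There is a conductivity satisfying condition 2, of class $C^{1,\alpha}([0,\infty))$ for every $\alpha<1$, with the following property. For each $N\geq1$ there are data satisfying conditions 3 and 4, with $V\leq1/N$, for which \eqref{state} has at least $2^N$ subcritical solutions.
\end{theorem}
\begin{proof}
Part (i) follows from Theorem \ref{nondeg}(ii) and Lemma \ref{cont}.

For (ii), take the example of section \ref{example} with $N$ switches and $\ep=\ep_N$, and write $L_N=\ln(e/\ep_N)$. Its thermal data and its $2^N$ temperatures take values in $[0,u_1]$, where $u_1=3+4/\cM$. Transform it by \eqref{scale} with
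$$
t_0=(1-2^{-N})u_*,\qquad A=2^{-N-2}u_*/u_1,\qquad B^{-2}=\ep_NL_N^2 .
$$
This prescribes $\sigma$ on the interval $J_N:=[t_0,t_0+2^{-N-2}u_*]$, where it is positive, nonincreasing, and constant near both ends. The gap between $J_N$ and $J_{N+1}$ has length $2^{-N-2}u_*$. The new voltage satisfies $V^2\leq C_N/L_N$. By \eqref{sig}, on $J_N$
$$
\sigma+|\sigma'|\leq C\ep_NL_N^2,\qquad|\sigma''|\leq C\,2^NL_N^2,
$$
and hence $\|\sigma'\|_{C^{0,\alpha}(J_N)}\leq C\,2^N\ep_N^{1-\alpha}L_N^2$.

Choose $\ep_N\leq e^{-N^2}$ successively so small that $C_N/L_N\leq N^{-2}$ and $\max_{J_{N+1}}\sigma<\min_{J_N}\sigma$. Fill each gap with a rescaled copy of a fixed smooth decreasing step that is constant near its ends. Let $\sigma$ be constant to the left of $J_1$ and zero from $u_*$ on. On the gap following $J_N$ we have $\|\sigma'\|_{C^1}\leq C\,4^N\ep_NL_N^2$. Thus $\sigma'$ is a sum of compactly supported pieces whose $C^{0,\alpha}$ norms are summable for every $\alpha<1$. If the $\ep_N$ are small enough, then $\sigma\leq1$ and $|\sigma'|\leq1$, so condition 2 holds. For this conductivity the $N$th transformed example has at least $2^N$ subcritical solutions and $V\leq1/N$.
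\end{proof}

\end{document}
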